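\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cJ{\mathcal{J}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\hatreg{\widehat\Phi_n}

\title{A short proof of the generalization bound for least-squares
regression with $\beta$-mixing samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrera and Gobet bounded the expected $L^2$-error of the truncated
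least-squares estimator over a Vapnik--Chervonenkis class, for a training
sample that need be neither independent nor stationary. We give a short proof
of their theorem, explicit constants included, from Hoeffding's lemma and the
Sauer--Shelah lemma. It uses no coupling, no deviation inequality, no
Rademacher average and no entropy theorem. The resulting bound is stronger: the
restrictions on the parameters disappear, and the mixing error $n\beta(m)$
becomes $\beta(m)$. The lemma that handles dependence also gives their general
results on lifting deviation inequalities from independent to dependent samples.
\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction and background}

This paper revisits \cite{BG21}, in which Barrera and Gobet extended to
dependent samples their distribution-free analysis \cite{BG19} of least-squares
regression.

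\subsection{The problem}\label{secproblem}

Let $Z_k=(X_k,Y_k)$, $k\in\N=\{1,2,\dots\}$, be random elements of
$\R^d\times\R$ with $|Y_k|\le B$ almost surely, where $B>0$. Their laws may
differ and they may be dependent. Write $\Phi_k(X_k)=\E[Y_k\mid X_k]$. For a
family $\cF$ of Borel functions $\R^d\to\R$, consider a least-squares estimator
(assumed to exist)
\begin{equation}\label{eqlse}
\hatreg\in\arg\min_{f\in\cF}\sum_{k=1}^n|Y_k-f(X_k)|^2
\end{equation}
and its truncation $T_B\hatreg$, where $T_Bf:=\max\{\min\{f,B\},-B\}$. The error
of a function $f$ is
\[
R(f):=\frac1n\sum_{k=1}^n\int|f-\Phi_k|^2\dd\P_{X_k},
\]
which is written $\mu_{X_{1:n}}|f-\Phi_{1:n}|^2$ in \cite{BG21}.

Suppose that $\cF$ is pointwise measurable, with VC dimension at most $V\in\N$.
We shall prove that for all $\lambda>1$ and $m\in\{1,\dots,n\}$
\begin{equation}\label{eqmain}
\E R(T_B\hatreg)\le
\frac{32\lambda^2B^2}{\lambda-1}\,\frac{mV}{n}\log\Big(3+\frac{3n}{mV}\Big)
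+8\lambda B^2\beta_{Z_{1:\infty}}(m)+\lambda\inf_{f\in\cF}R(f).
\end{equation}
Here $\beta_{Z_{1:\infty}}(m)$ measures the dependence between an observation and
those at least $m$ steps before it (Definition~\ref{defbeta}). The
generalization bound of Barrera and Gobet \cite[Theorem 3.10]{BG21} has the same
three terms, and each term of \eqref{eqmain} is at most its counterpart there
(Corollary~\ref{corBG}).

\subsection{Motivation}

Bounds of this kind apply to regression on data produced by Markov chain Monte
Carlo, which are dependent and usually not stationary. The proof in \cite{BG21}
has several layers. It imports from \cite{BG19} a uniform deviation inequality
for independent samples, and from \cite[Chapter 9]{GKKW} a bound on
$L^1$-covering numbers. It transfers the inequality to dependent samples by
iterating Berbee's coupling \cite{Ber}, and finally integrates the tail, again
following \cite{BG19}.

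The conclusion, however, concerns an expectation. If one works with expectations
from the start, all of these layers can be removed.

\subsection{Contributions of this paper}

The simplification has two parts.
\begin{enumerate}
\item \emph{Dependence is handled by a telescoping sum.}
Lemma~\ref{lemreplace} makes the observations independent one at a time. Applied
to a supremum of sums, it gives the mixing term in \eqref{eqmain}. Applied to an
indicator, it gives the general lifting results
\cite[Theorem 2.11 and Proposition 2.14]{BG21}.

\item \emph{The independent case is one application of Hoeffding's lemma.}
Pair each input with an independent copy and condition on the unordered pair.
The contribution of that pair is then of size $O(M)$, for a suitable $M$, and
its mean is at most $-(\lambda-1)M^2/2$. Hence it has an exponential moment at
most one, whatever $M$ is (Lemma~\ref{lempair}). This treats the noise and the
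random design in a single step. The constant is small enough that we can afford
to count hypotheses crudely, by rounding their values to a grid, and still
recover the constants of \cite{BG21}.
\end{enumerate}
No result of \cite{BG19} or \cite{BG21} is used.

\subsection{Background literature}

The closest work is \cite{BG21}, which builds on the stationary case treated in
\cite{RM}. We keep two of its steps: the reduction to a supremum of ``mean minus
$\lambda$ times empirical mean'', and the splitting of the sample into residue
classes modulo $m$.

Comparing a mixing sequence with an independent one by telescoping in total
variation is classical; see Eberlein \cite{Eb} and Yu \cite[Lemma 4.1]{Yu}.
Lemma~\ref{lemreplace} is their argument, with the added remark that at step $k$
one may subtract any function that does not involve the $k$th coordinate. Its
conclusion could also be deduced from the coupling in \cite[Lemma 2.10]{BG21}.

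For i.i.d.\ samples, such shifted suprema appear in \cite{Weg,LM}. The shortest
treatment of them that we know goes through the offset Rademacher complexity of
Liang, Rakhlin and Sridharan \cite{LRS}; see in particular Zhivotovskiy and
Hanneke \cite[Lemmas 4 and 5]{ZH}, and also \cite{DJKLY}. There one symmetrizes,
reduces to a Rademacher process with a negative offset, and combines a maximal
inequality with an entropy bound. We owe to these works the ideas of staying in
expectation and of letting a negative quadratic term cancel the exponential
moment. Lemma~\ref{lempair} obtains the cancellation directly for the loss, with
no intermediate process. Conditioning on a double sample goes back to
\cite{VC}, and is combined with exponential moments in, for instance,
\cite{Cat}. Counting rounded functions is also a standard device; compare
\cite[Theorem 12.2]{AB}.

Among later results for dependent samples, Kurisu, Fukami and Koike \cite{KFK}
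prove oracle inequalities for nonstationary $\beta$-mixing inputs by blocking and
self-normalized martingale inequalities. They assume martingale-difference noise
and use covering numbers in the supremum norm, so their setting does not contain
the present one. The exponent that we obtain under polynomial mixing already
appears in their Remark 3.3. The recent analyses \cite[Lemma 8]{KKM} and
\cite{BN} use coupling, the latter together with peeling and localization. Under
further assumptions, the factor $m$ can be removed from the leading term
\cite{ZTPM}; we do not pursue this.

\paragraph{Organization of the paper.}
Section~\ref{secbridge} proves the replacement lemma and the lifting results.
Section~\ref{secreg} proves \eqref{eqmain}, recovers the constants of
\cite{BG21} and records some rates. The regression bound does not depend on
Section~\ref{seclift}.

\section{From independent to \texorpdfstring{$\beta$}{beta}-mixing sequences}
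\label{secbridge}

In this section the $Z_k$ take values in arbitrary Polish spaces.

\subsection{Notation and conventions}

\begin{itemize}
\item We write $1{:}n=\{1,\dots,n\}$ and $z_J=(z_j)_{j\in J}$. The law of $Z$ is
$\P_Z$. The probability space is enlarged whenever independent copies are needed.
\item $Z^*_J$ denotes any sequence with law $\bigotimes_{j\in J}\P_{Z_j}$. Its
joint law with $Z_J$ plays no role.
\item For probability measures $P,P'$ we put
$\|P-P'\|:=\sup_E|P(E)-P'(E)|$. If a measurable function $\varphi$ takes its
values in an interval of length $\Delta$, then integration over its level sets
gives
\begin{equation}\label{eqtv}
\Big|\int\varphi\dd(P-P')\Big|\le\Delta\|P-P'\|.
\end{equation}
\end{itemize}

\subsection{The \texorpdfstring{$\beta$}{beta}-mixing coefficients}

\begin{dfn}[Mixing coefficients]\label{defbeta}
For random elements $U,W$ let $\beta(U,W):=\|\P_{(U,W)}-\P_U\otimes\P_W\|$. For
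$k\in J\subset\N$ and $m\in\N$ let
\[
\beta_{Z_J}(m,k):=\beta(Z_{J\cap[1,k-m]},Z_k),\qquad
\beta_{Z_J}(m):=\sup_{k\in J}\beta_{Z_J}(m,k),
\]
where $\beta_{Z_J}(m,k)=0$ if $J\cap[1,k-m]$ is empty.
\end{dfn}

These are the coefficients of \cite{BG21}. Indeed, the usual formula for
$\beta(\sigma(U),\sigma(W))$ in terms of finite partitions is the supremum
defining $\beta(U,W)$ restricted to finite unions of rectangles, and these form
an algebra that generates the product $\sigma$-algebra.

Deleting coordinates cannot increase total variation. So if $J\subset I$ and
distinct elements of $J$ differ by at least $m$, then
\begin{equation}\label{eqgap}
\beta_{Z_J}(1,k)\le\beta_{Z_I}(m),\qquad k\in J.
\end{equation}

\subsection{A replacement lemma}

\begin{lemma}[Replacement]\label{lemreplace}
Let $J$ be finite and let $K$ be a bounded measurable function of $z_J$. Suppose
that for each $k\in J$ there is a bounded measurable function $K_k$, not
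depending on $z_k$, such that $K-K_k$ takes its values in an interval of length
$\Delta$. Then
\[
|\E K(Z_J)-\E K(Z_J^*)|\le\Delta\sum_{k\in J}\beta_{Z_J}(1,k).
\]
\end{lemma}

\begin{proof}
Relabel $J$ in increasing order as $1{:}\ell$, and put
$\nu_k:=\P_{Z_{1:k}}\otimes\P_{Z_{k+1}}\otimes\dots\otimes\P_{Z_\ell}$. Thus
$\nu_1$ is the law of $Z_J^*$ and $\nu_\ell$ is the law of $Z_J$. For $k\ge2$,
the measures $\nu_k$ and $\nu_{k-1}$ agree once the $k$th coordinate is deleted,
so they give the same integral to $K_k$. Therefore
\[
\int K\dd(\nu_k-\nu_{k-1})=\int(K-K_k)\dd(\nu_k-\nu_{k-1})
=\int\varphi_k\dd\big(\P_{Z_{1:k}}-\P_{Z_{1:k-1}}\otimes\P_{Z_k}\big),
\]
where $\varphi_k$ is the average of $K-K_k$ over $z_{k+1},\dots,z_\ell$. By
\eqref{eqtv}, this is at most $\Delta\beta_{Z_J}(1,k)$ in absolute value. Sum
over $k$.
\end{proof}

\subsection{Lifting of deviation inequalities}\label{seclift}

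Let $\cG$ be a family of $n$-tuples $(g_1,\dots,g_n)$ of real Borel functions and
let $a,b\in\R$. For nonempty $J\subset1{:}n$ put
\[
H_J(z_J):=\sup_{g\in\cG}\frac1{|J|}\sum_{j\in J}
\Big(a\,g_j(z_j)+b\int g_j\dd\P_{Z_j}\Big).
\]
As is implicit in \cite{BG21}, these functions are assumed to be well defined and
measurable.

\begin{thm}[{\cite[Theorem 2.11]{BG21}}]\label{thmlift}
For every partition $\cJ$ of $1{:}n$ into nonempty sets and every $t\in\R$,
\[
\P\big(H_{1:n}(Z_{1:n})\ge t\big)\le
\sum_{J\in\cJ}\Big(\P\big(H_J(Z^*_J)\ge t\big)
+\sum_{k\in J}\beta_{Z_J}(1,k)\Big).
\]
\end{thm}

\begin{proof}
An average over $1{:}n$ is a convex combination of the averages over the sets
$J\in\cJ$, so $H_{1:n}\le\max_{J\in\cJ}H_J$. Use the union bound, and then
Lemma~\ref{lemreplace} with $K=\mathbf 1_{\{H_J\ge t\}}$, $K_k=0$ and $\Delta=1$.
\end{proof}

The original statement asks for one sequence $Z^*_{1:n}$ with the marginals of
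$Z_{1:n}$ that is independent inside each $J\in\cJ$. A fully independent
sequence serves.

\begin{remark}[Residue classes]
Suppose that $\P(H_J(Z_J^*)\ge t)\le L(|J|,t)$ for all $J$. Let $m\le n$ and
write $n=qm+r$ with $0\le r<m$. Of the residue classes of $1{:}n$ modulo $m$,
$r$ have $q+1$ elements and the others have $q$. Theorem~\ref{thmlift} and
\eqref{eqgap} give
\[
\P\big(H_{1:n}(Z_{1:n})\ge t\big)\le
rL(q+1,t)+(m-r)L(q,t)+n\beta_{Z_{1:n}}(m).
\]
If the functions are bounded by $B$, the left side vanishes for
$t>(|a|+|b|)B$. This is \cite[Proposition 2.14]{BG21}. Any inequality for
independent samples can be inserted as $L$; \cite[Theorem 3.6]{BG21} is the
result of inserting one from \cite{BG19}, which we neither need nor reprove.
\end{remark}

\section{Application to nonparametric regression}\label{secreg}

\subsection{Least-squares setting}

We return to the setting of Section~\ref{secproblem}. After changes on null
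sets, $|Y_k|\le B$ and $|\Phi_k|\le B$ everywhere, and we regard $Z_k$ as an
element of $\R^d\times[-B,B]$. The hypotheses on $\cF$ are the following.
\begin{itemize}
\item \emph{Pointwise measurability.} There is a countable $\cF_0\subset\cF$
such that each $f\in\cF$ is the pointwise limit of a sequence in $\cF_0$.
\item \emph{VC dimension.} The subgraphs $\{(x,t):t\le f(x)\}$, $f\in\cF$, have
VC dimension $V_\cF\le V$, where $V\in\N$. That is, no set of more than $V$
points has all of its subsets cut out by subgraphs.
\end{itemize}
Fix $\lambda>1$ and write
\[
s:=\frac{\lambda-1}{16\lambda^2B^2},\qquad h_{f,k}:=f-\Phi_k,\qquad
g_{f,k}(x,y):=|y-f(x)|^2-|y-\Phi_k(x)|^2.
\]
Expanding the squares gives
\begin{equation}\label{eqg}
g_{f,k}=h_{f,k}^2-2h_{f,k}\cdot(y-\Phi_k)=h_{f,k}\cdot(f+\Phi_k-2y).
\end{equation}
In particular, if $f(X_k)$ is square integrable, then
\begin{equation}\label{eqmean}
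\E[g_{f,k}(Z_k)\mid X_k]=h_{f,k}(X_k)^2.
\end{equation}
The quantity to be estimated is
\begin{equation}\label{eqD}
D_J(z_J):=\sup_{f\in T_B\cF}\sum_{j\in J}
\Big(\int h_{f,j}^2\dd\P_{X_j}-\lambda\,g_{f,j}(z_j)\Big),
\qquad J\subset1{:}n.
\end{equation}
By dominated convergence the supremum may be restricted to $T_B\cF_0$, so $D_J$
is a bounded Borel function.

We use two classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{Hoe}. If $|W|\le C$, then
$\E e^{uW}\le\exp(u\E W+u^2C^2/2)$ for all $u\in\R$.
\item \emph{The Sauer--Shelah lemma} \cite{Sau,She}. A family of sets of VC
dimension at most $V$ cuts out at most $\sum_{i=0}^V\binom pi$ subsets of a set
of $p$ points. Note that for every $p\ge0$ this sum is at most
$\binom{p+V}{V}\le e^V(1+p/V)^V$.
\end{itemize}

\subsection{An estimate for independent samples}

\begin{lemma}[One pair]\label{lempair}
Let $X_k'$ be a copy of $X_k$ independent of $Z_k$. Let $U_k$ be the unordered
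pair $\{X_k,X_k'\}$, that is, the two points listed in lexicographic order. For
every Borel $f:\R^d\to[-B,B]$, the variable
\[
W_{f,k}:=h_{f,k}(X_k')^2-\lambda\,g_{f,k}(Z_k)
\]
satisfies $\E[e^{sW_{f,k}}\mid U_k]\le1$ almost surely.
\end{lemma}

\begin{proof}
Drop the indices and let $M:=\max\{|h(X)|,|h(X')|\}$. This is a function of $U$,
and $M\le2B$. By \eqref{eqmean} and the exchangeability of $X$ and $X'$,
\[
\E[W\mid U]=\E[h(X')^2-\lambda h(X)^2\mid U]
=-\frac{\lambda-1}2\big(h(X)^2+h(X')^2\big)\le-\frac{\lambda-1}2M^2.
\]
By \eqref{eqg}, $-|h|(4B-|h|)\le g\le4B|h|$. Since $u(4B-u)$ increases on
$[0,2B]$,
\[
-4\lambda BM\le W\le M^2+\lambda M(4B-M)\le4\lambda BM.
\]
Hoeffding's lemma, applied conditionally on $U$, now gives
\[
\E[e^{sW}\mid U]\le
\exp\Big(-\frac{s(\lambda-1)}2M^2+8s^2\lambda^2B^2M^2\Big)=1.\qedhere
\]
\end{proof}

\begin{prop}[Independent case]\label{propind}
If $Z_J$ has independent entries and $|J|=\ell\ge1$, then
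\[
\E D_J(Z_J)\le\frac{2V}{s}\log\Big(3+\frac{3\ell}V\Big).
\]
\end{prop}

\begin{proof}
\emph{Rounding.} Let $N:=\lceil\ell/V\rceil$ and $t_i:=-B+2Bi/N$. For
$f\in\cF$, let $\bar f(x)$ be the midpoint of $[t_i,t_{i+1}]$, where $i$ is the
number of levels among $t_1,\dots,t_{N-1}$ that are at most $f(x)$. Then
$|\bar f|\le B$ and $|\bar f-T_Bf|\le B/N$. Both $h_{f,j}^2$ and $g_{f,j}$ are
$4B$-Lipschitz in the value $f(x)\in[-B,B]$. Hence replacing $T_Bf$ by $\bar f$
changes the sum in \eqref{eqD} by at most
\[
4(1+\lambda)B^2\ell/N\le8\lambda B^2V\le V/(2s).
\]
Let $X'_J$ be a copy of $X_J$ independent of $Z_J$, and put
$S_f:=\sum_{j\in J}W_{\bar f,j}$. The sum in \eqref{eqD} for $\bar f$, evaluated
at $Z_J$, equals $\E[S_f\mid Z_J]$. Therefore
\begin{equation}\label{eqghost}
\E D_J(Z_J)\le\frac V{2s}+\E\sup_{f\in\cF_0}S_f.
\end{equation}

\emph{Counting.} Condition on the unordered pairs $U_J$. The triples
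$(X_j,Y_j,X_j')$ remain independent, because each $U_j$ is a function of the
$j$th triple alone. So by Lemma~\ref{lempair}, almost surely,
$\E[e^{sS_f}\mid U_J]\le1$ for all $f$ in the countable family $\cF_0$.

Given $U_J$, the variable $S_f$ depends on $f$ only through the values of
$\bar f$ at the points $x$ of the pairs, of which there are at most $2\ell$.
These values are determined by which of the points $(x,t_i)$, $1\le i<N$, lie in
the subgraph of $f$. There are at most $2\ell(N-1)\le2\ell^2/V$ such points. By
the Sauer--Shelah lemma, there are thus at most
$\Gamma:=e^V(1+2\ell^2/V^2)^V$ distinct variables $S_f$ under the conditional
law. Bounding the maximum of their exponentials by the sum gives
$\E[\sup_fe^{sS_f}\mid U_J]\le\Gamma$, and Jensen's inequality gives
$\E\sup_fS_f\le s^{-1}\log\Gamma$. With \eqref{eqghost},
\[
\E D_J(Z_J)\le\frac Vs\Big(\frac32+\log\Big(1+\frac{2\ell^2}{V^2}\Big)\Big)
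\le\frac{2V}s\log\Big(3+\frac{3\ell}V\Big),
\]
where the last step uses $2e^{3/2}<9$.
\end{proof}

\subsection{The weak \texorpdfstring{$L^2$}{L2}-error estimate under dependence}

\begin{thm}\label{thmmain}
Let $\cF$ be pointwise measurable with $V_\cF\le V\in\N$, and let $|Y_k|\le B$
almost surely for all $k$. Then \eqref{eqmain} holds for every $n\in\N$, every
$m\in1{:}n$ and every $\lambda>1$.
\end{thm}

\begin{proof}
Let $f\in\cF$ with $R(f)<\infty$; if there is none, there is nothing to prove.
Truncation cannot increase the distance to $Y_k\in[-B,B]$. So \eqref{eqlse}
gives $\sum_kg_{T_B\hatreg,k}(Z_k)\le\sum_kg_{f,k}(Z_k)$, and by \eqref{eqD}
\[
nR(T_B\hatreg)\le D_{1:n}(Z_{1:n})+\lambda\sum_{k=1}^ng_{f,k}(Z_k).
\]
Let $J_1,\dots,J_m$ be the residue classes of $1{:}n$ modulo $m$. The supremum
is subadditive, so $D_{1:n}\le\sum_rD_{J_r}$. Taking expectations and using
\eqref{eqmean},
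\begin{equation}\label{eqbasic}
n\,\E R(T_B\hatreg)\le\sum_{r=1}^m\E D_{J_r}(Z_{J_r})+\lambda nR(f).
\end{equation}

The functions $g$ in \eqref{eqD} are bounded by $4B^2$ in absolute value.
Deleting from \eqref{eqD} the one term that involves $z_k$ therefore changes
$D_{J_r}$ by at most $4\lambda B^2$, and Lemma~\ref{lemreplace} applies with
$\Delta=8\lambda B^2$. Together with \eqref{eqgap} and
Proposition~\ref{propind} for $Z^*_{J_r}$, it gives
\[
\E D_{J_r}(Z_{J_r})\le\frac{2V}s\log\Big(3+\frac{3|J_r|}V\Big)
+8\lambda B^2|J_r|\,\beta_{Z_{1:\infty}}(m).
\]
Since $\sum_r|J_r|=n$ and the logarithm is concave, the sum over $r$ is at most
\[
\frac{2mV}s\log\Big(3+\frac{3n}{mV}\Big)
+8\lambda B^2n\,\beta_{Z_{1:\infty}}(m).
\]
Insert this in \eqref{eqbasic}, divide by $n$, and take the infimum over $f$.
\end{proof}

It remains to check that Theorem~\ref{thmmain} contains the original statement
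with its constants. This is arithmetic only.

\begin{cor}[{\cite[Theorem 3.10]{BG21}}]\label{corBG}
Assume the hypotheses of Theorem~\ref{thmmain} with $V=V_\cF$.\footnote{Condition
\eqref{eqcond} presupposes $V_\cF\ge1$. If $V_\cF=0$, then $\cF$ consists of one
function $f$, and $R(T_Bf)\le R(f)$.} Let $c,\lambda>1$ and $n,m\in\N$, put
$q:=\lfloor n/m\rfloor$, and suppose that
\begin{equation}\label{eqcond}
\lambda\le\frac{3+\sqrt{1+8c}}4,\qquad q\ge\exp\Big(\frac{c^2-71}{4V}\Big).
\end{equation}
Then
\begin{align*}
\E R(T_B\hatreg)\le{}&\frac{B^2}q\,\theta_0
\big(1+\theta_1+V(\theta_2+\log\theta_2)\big)\\
&+16B^2(1+\lambda)\,n\beta_{Z_{1:\infty}}(m)+\lambda\inf_{f\in\cF}R(f),
\end{align*}
where
\begin{align*}
\theta_0&:=32\Big(\frac13\Big(1-\frac1c\Big)\Big(1-\frac1\lambda\Big)
+2\lambda-1\Big)^2\Big(\frac c{c-1}\Big)^3\frac\lambda{\lambda-1},\\
\theta_1&:=\log\big(6(c+1)(2c+3)\big)+\log m,\\
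\theta_2&:=1+\log24+\log\Big(1+\sqrt{1+\tfrac{c(c+1)}{q+1}}\Big)
-\log\Big(c-\frac1c\Big)+\log(q+1).
\end{align*}
\end{cor}

\begin{proof}
By \eqref{eqcond}, $q\ge1$, so $m\le n$ and \eqref{eqmain} holds. Only its first
term needs attention. Put $Q:=q+1$. We have
$\theta_0\ge32\lambda^2/(\lambda-1)$, $\theta_1\ge0$ and $q\le n/m<Q$, so it
suffices to show that
\begin{equation}\label{eqtheta}
\theta_2e^{\theta_2}\ge3+3Q/V.
\end{equation}
Since $1+\sqrt{1+c(c+1)/Q}\ge\max\{c/\sqrt Q,\,2\}$ and $c-1/c<c$,
\[
e^{\theta_2}\ge24e\max\{\sqrt Q,\ 2Q/c\}.
\]
The first of these two bounds gives $\theta_2\ge4+\frac12\log Q$. Hence, by
\eqref{eqcond},
\[
c^2\le71+4V\log Q\le18V\theta_2\le(3V\theta_2)^2.
\]
The second bound now gives
$\theta_2e^{\theta_2}\ge48eQ\theta_2/c\ge16eQ/V\ge6Q/V$. Also
$\theta_2e^{\theta_2}\ge6$, because $\theta_2\ge4$. Averaging these two
inequalities proves \eqref{eqtheta}.
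\end{proof}

The first condition in \eqref{eqcond} was not used.

\subsection{Weak rates}

Fix $B$, $V$ and $\lambda$. The sum of the first two terms of \eqref{eqmain},
which is the statistical error, is
$O\big(m\log n/n+\beta_{Z_{1:\infty}}(m)\big)$. This has the following
consequences as $n\to\infty$, for constants $a,b,\gamma>0$.
\begin{itemize}
\item \emph{Subexponential mixing.} If
$\beta_{Z_{1:\infty}}(m)\le a\exp(-bm^\gamma)$, the choice
$m=\lceil(b^{-1}\log n)^{1/\gamma}\rceil$ gives the rate
$(\log n)^{1+1/\gamma}/n$, as in \cite{BG21}.

\item \emph{Polynomial mixing.} If $\beta_{Z_{1:\infty}}(m)\le am^{-\gamma}$,
the choice $m=\lceil(n/\log n)^{1/(\gamma+1)}\rceil$ gives the rate
$(\log n/n)^{\gamma/(\gamma+1)}$. The rate in \cite{BG21} is
$n^{-(\gamma-1)/(\gamma+1)}\log n$, for $\gamma>1$.

\item \emph{Arbitrarily slow mixing.} If $\beta_{Z_{1:\infty}}(m)\to0$, the
choice $m=\lceil\sqrt n\rceil$ makes the statistical error tend to zero. The
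bound of Corollary~\ref{corBG} can give this only when
$m\beta_{Z_{1:\infty}}(m)\to0$.
\end{itemize}

\end{document}
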